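# Learning Hidden Markov Models in Wasserstein Distance in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) are a basic generative model for sequences. Learning them from samples is believed to be intractable, because a small HMM can hide a noisy parity. Efficient learners therefore assume a well-conditioned model, ask for conditional queries, or only predict the next symbol. We show that none of these concessions is needed when error is measured in the Hamming–Wasserstein distance, the fraction of symbols that must be changed to turn generated sequences into true ones. Every $K$-state HMM on strings of length $n$ over a fixed alphabet can be learned to distance $\varepsilon$ from independent samples in time $n\exp(O((\log K\log n/\varepsilon)^5))$. We also prove two limits: 1) statistical query algorithms need complexity $K^{\Omega(\log K/\varepsilon)}$, so polynomial time is impossible in that model; 2) marginals of order $n^{\Omega(1/\log\log n)}$ do not determine an HMM to small constant distance. The algorithm extends to low-rank sequence models and structured probabilistic circuits, and it yields a kernel two-sample test.

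## 1 Introduction

Hidden Markov models have long been a test case for the theory of generative modeling. Polynomially many samples suffice to learn them, but an HMM can emit a random string followed by a noisy parity of its bits. Learning in total variation is therefore as hard as learning parities with noise (Kearns et al., 1994; Mossel and Roch, 2006). Efficient algorithms avoid this example by assuming nondegeneracy (Hsu et al., 2012) or by making conditional queries (Liu and Moitra, 2025).

Another response is to measure error per symbol. Sharan et al. (2018) showed that the last $O(\log K/\varepsilon)$ symbols predict the next output of any $K$-state HMM with average excess log-loss $\varepsilon$. However, a good predictor need not generate good sequences. Suppose the source outputs only zeros, and the predictor starts at zero and repeats the previous bit with probability $1-n^{-1/2}$. Its average loss vanishes, yet about half of the bits it generates are wrong.

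The per-symbol error of a generator is its Wasserstein distance from the source under the normalized Hamming metric, also known as Ornstein's $\bar d$-distance. It controls every Lipschitz statistic of the whole sequence, however long its range. Consistent estimation in this distance goes back to Ornstein and Weiss (1990). To our knowledge, no algorithm for arbitrary HMMs was known that runs in time subexponential in both the length and the number of states.

We give a quasi-polynomial algorithm, with no assumption on rank, mixing, observability or stationarity. We also show that statistical query algorithms cannot run in polynomial time, even for binary outputs and constant $\varepsilon$. In that model the problem therefore has quasi-polynomial complexity, although the exponents in our two bounds do not match.

The algorithm compresses the sequence level by level. It replaces each block by a short code, chosen so that the block is concentrated given its code. The rest of the sequence holds little information about the block, and a concentrated distribution can absorb that information by changing few symbols. Hard dependencies, such as long parities, never have to be found. The same hierarchy gives a learner for structured circuits and a two-sample test.

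## 2 Wasserstein Learning

We write $[q]=\{1,\dots,q\}$ and use natural logarithms unless a base is shown. Entropy, mutual information, relative entropy and total variation distance are denoted by $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$. For a tuple $Y$, we write $Y_{-i}$ for all coordinates except the $i$-th. Throughout, $n,q,K\ge2$ and $0<\varepsilon<1$.

**Definition 2.1 (Wasserstein distance).** Let $d(x,y)$ count the coordinates in which $x$ and $y$ differ. For distributions $\mu,\nu$ on tuples, let $W_{\mathrm H}(\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$. For strings of length $n$, set $W=W_{\mathrm H}/n$.

**Definition 2.2 (HMM).** A $K$-state HMM draws a Markov chain $S_1,\dots,S_n$ on $[K]$. It then draws the symbols $X_t\in[q]$ independently, each from a distribution determined by $t$ and $S_t$. The transition probabilities may also depend on $t$.

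A learner receives independent strings from an unknown distribution $p$. It must output an explicit sampler for a distribution $\hat p$ with small $W(p,\hat p)$. The output need not be a $K$-state HMM.

A *statistical query* (SQ) algorithm instead submits functions $\psi:[q]^n\to[-1,1]$ and receives $\mathbb E_p\psi$ up to an adversarial error bounded by its *tolerance* (Feldman et al., 2017). A single hidden parity is no obstacle in Wasserstein distance, since one bit flip repairs it. The problem is nevertheless superpolynomially hard for these algorithms.

**Theorem 2.3.** There is a constant $c>0$ with the following property. For all sufficiently large $K$ and all $\varepsilon\le1/600$, there is a length $n=O(\log^2K/\varepsilon)$ at which every SQ algorithm that learns binary $K$-state HMMs to distance $\varepsilon$ with probability $2/3$ makes at least $K^{c\log K/\varepsilon}$ queries or uses tolerance at most $K^{-c\log K/\varepsilon}$.

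The proof opens Section 4. We first describe the representation that our learner builds.

## 3 Hierarchical Representation

The learner uses only one property of the source.

**Definition 3.1 (Memory).** A distribution $p$ on $[q]^n$ has *memory at most $B$* if $X\sim p$ satisfies $I(X_{\le t};X_{>t})\le B$ for every $t$.

A $K$-state HMM has memory at most $\log K$, since $S_t$ separates $X_{\le t}$ from $X_{>t}$. For an interval $J=[a,b]$, the chain rule gives

$$I(X_J;X_{J^c})=I(X_J;X_{<a})+I(X_J;X_{>b}\mid X_{<a})\le 2B.\tag{1}$$

Fix integers $M\ge2$ and $R\ge q$, and regard $[q]$ as a subset of $[R]$. Put

$$\Omega=[R]^M,\qquad T=|\Omega|,\qquad \tau=\frac1{4T^2}.$$

For a distribution $P$ on $\Omega$ and a function $g:\Omega\to\mathbb R$, define

$$\mathcal E_P(g)=\sum_{i=1}^M\mathbb E_{Y\sim P}\operatorname{Var}\big(g(Y)\mid Y_{-i}\big).$$

**Definition 3.2 (Stability).** A distribution $P$ on $\Omega$ is *stable* if, for every $g$,

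$$\operatorname{Var}_P(g)\le 6\,\mathcal E_P(g)+\tau\sum_{y\in\Omega}g(y)^2.\tag{2}$$

This is a Poincaré inequality with a small slack. Product distributions satisfy it by the Efron–Stein inequality. Both sides of (2) are quadratic forms, so stability says that an explicit $T\times T$ matrix is positive semidefinite.

**Definition 3.3 (Cell).** A *cell* is a list $Q_1,\dots,Q_R$ of stable distributions on $\Omega$. Its *mixture* is $Q=\frac1R\sum_uQ_u$. Its *decoder* maps $u\in[R]$ to a sample from $Q_u$. Its *encoder* maps $y\in\Omega$ to $u$ with probability $Q_u(y)/(RQ(y))$, and to $1$ if $Q(y)=0$.

**Definition 3.4 (Hierarchy).** Let $h=\lceil\log_Mn\rceil$. For $0\le j\le h$, cut $[n]$ into consecutive intervals of length $M^j$, the last possibly shorter. These are the *nodes* of level $j$, and inclusion arranges them in a tree. A *hierarchy* places a cell $(Q_{v,u})_{u\in[R]}$, with mixture $Q_v$, at every node $v$ of positive level.

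**Encoding and decoding.** A string is encoded from the bottom up. The symbol $Z_v$ at a leaf is the corresponding symbol of the string. At any other node, let $Y_v\in\Omega$ list the symbols of its children, padded with ones if there are fewer than $M$. The symbol $Z_v$ is obtained by applying the encoder to $Y_v$.

Decoding starts from symbols at one level and applies the decoders downward, discarding padding. In both directions, different nodes use independent randomness.

The hierarchy *generates* the distribution $\hat p$ obtained by decoding a uniform symbol at the root. For a source $p$, let $P_v$ be the law of $Y_v$ when $X\sim p$ is encoded. The *misfit* of the hierarchy is

$$\Delta(p)=\sum_v\frac{|v|}{n}\,\mathrm{TV}(P_v,Q_v).$$

Sums over $v$ range over nodes of positive level, so the weights $|v|/n$ add up to $h$.

## 4 Quasi-Polynomial Learning of Hidden Markov Models

We begin with the lower bound. It hides many parities at once, in such a way that they cannot all be repaired cheaply.

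*Proof of Theorem 2.3.* Let $k$ be the largest even integer with $2^{2k+1}\le K$, and let $w=\lfloor1/(600\varepsilon)\rfloor$. For large $k$, the Gilbert–Varshamov bound gives two codes:

- a linear code $C\subset\mathbb F_2^k$ of dimension $k/2$ whose dual $C^\perp$ has distance at least $k/10$;
- an encoding $\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^{2k}$ of distance at least $k/5$.

*The family.* A secret $s$ consists of nonzero vectors $s_{ij}\in\mathbb F_2^k$, for $i\in[k]$ and $j\in[w]$. For an array $y$ of blocks $y_{ij}\in\mathbb F_2^k$, define $\phi_s(y)\in\mathbb F_2^k$ by

$$\phi_s(y)_i=\sum_j\langle s_{ij},y_{ij}\rangle .$$

To sample from $p_s$, take a uniform word of $C$ and flip each bit independently with probability $1/100$, obtaining $z$. Draw $y$ uniformly subject to $\phi_s(y)=z$, and output the strings $\mathrm{Enc}(y_{ij})$ in lexicographic order. The length is $n=2k^2w$. This is a $K$-state HMM whose state holds $z$, the current block and one running parity. Let $p_0$ be the output law for uniform $y$.

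*Queries reveal little.* As a function of $y$, the likelihood ratio is

$$\frac{p_s}{p_0}=\sum_{a\in C^\perp}0.98^{|a|}(-1)^{\langle a\circ s,\,y\rangle},\qquad (a\circ s)_{ij}=a_is_{ij}.$$

Choose $s$ uniformly. For $a\ne0$, the frequency $a\circ s$ is uniform on a set of size $(2^k-1)^{w|a|}$, and these sets are disjoint for different $a$. View a query $\psi$ as a function of $y$. By Cauchy–Schwarz and Parseval,

$$\mathbb E_s\big(\mathbb E_{p_s}\psi-\mathbb E_{p_0}\psi\big)^2\le2^{k/2}\sum_{a\in C^\perp\setminus0}\mathbb E_s\,\hat\psi(a\circ s)^2\le2^{k/2}(2^k-1)^{-wk/10}\le\gamma,$$

where $\gamma=2^{-wk^2/20}$ and $k\ge12$.

Suppose the algorithm makes at most $\gamma^{-1/4}$ queries, of tolerance at least $\gamma^{1/4}$. Answer them according to $p_0$. The resulting output is independent of $s$. By Markov's inequality and a union bound, all answers are valid for $p_s$ except with probability $\gamma^{1/4}$.

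*Targets are far apart.* Take independent secrets $s,s'$. Except with probability $k/(2^k-1)$, the rows $(s_{ij})_j$ and $(s'_{ij})_j$ differ for every $i$. They are then linearly independent, so $\phi_s(y)$ is uniform under $p_{s'}$.

Let $F(y)$ be the distance from $\phi_s(y)$ to $C$. A uniform word lies within distance $k/10$ of $C$ with probability at most $2^{k/2}2^{0.47k}2^{-k}\le1/2$. Hence $\mathbb E_{p_{s'}}F\ge k/20$, whereas $\mathbb E_{p_s}F\le k/100$. Changing one block changes $F$ by at most one and changes at least $k/5$ output bits. Therefore

$$W(p_s,p_{s'})\ge\frac{(k/25)(k/5)}{2k^2w}=\frac1{250w}>2\varepsilon .$$

By the triangle inequality, any fixed distribution is within $\varepsilon$ of $p_s$ with probability at most $\sqrt{k/(2^k-1)}$. The algorithm thus succeeds with probability at most $\gamma^{1/4}+\sqrt{k/(2^k-1)}<2/3$. Finally, $\gamma^{-1/4}=K^{\Omega(\log K/\varepsilon)}$. ∎

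The Appendix gives a second obstruction, Theorem A.1: two distant HMMs can agree on all marginals of order $n^{\Omega(1/\log\log n)}$. Estimating all marginals of polylogarithmic order is therefore not enough. Our learner estimates small marginals of *encoded* symbols, each of which may depend on a long interval.

**Theorem 4.1.** Let $p$ be a distribution on $[q]^n$ with memory at most $B$. Put

$$L=\lceil\log_2n\rceil,\qquad m=\left\lceil\frac{32L(B+2)}{\varepsilon}\right\rceil .$$

Given $B$, $\varepsilon$ and independent samples from $p$, Algorithm 1 outputs a hierarchy with

$$\mathbb E\,\Delta(p)\le\varepsilon/4\qquad\text{and}\qquad\mathbb E\,W(p,\hat p)\le\varepsilon .$$

It uses $\exp(O(m^5+m^2\log q))$ samples and expected time $n\exp(O(m^5+m^2\log q))$.

---

**Algorithm 1:** Learn

1. Set $M=m^2$, $R=\max\{q,3^{m^3}\}$, $T=R^M$ and $N=m^2T$.
2. For $j=1,\dots,h$:
   - Draw $N$ fresh strings and encode them up to level $j-1$.
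   - For each node $v$ of level $j$, form the empirical law $\widehat P_v$ of $Y_v$.
   - Place at $v$ the cell formed by $R$ independent runs of Split$(\widehat P_v)$.
3. Return the hierarchy.

---

**Algorithm 2:** Split$(P)$

1. If $P$ is stable, return $P$.
2. Find $g$ violating (2) and scale it so that $\|g\|_\infty=1$. Round its entries toward zero to multiples of $\tau/(56M)$.
3. Draw $\sigma\in\{\pm1\}$ with probability $\frac12(1+\frac\sigma2\mathbb E_Pg)$.
4. Replace $P$ by the distribution proportional to $P(y)(1+\frac\sigma2g(y))$, and go to step 1.

---

The analysis rests on four propositions, proved in the Appendix. The first says that a little information cannot move a stable distribution far.

**Proposition 4.2.** If $P$ is stable, then every distribution $\nu$ on $\Omega$ satisfies

$$W_{\mathrm H}(\nu,P)\le4\sqrt M\,\big(\mathrm{KL}(\nu\|P)+4\big).$$

By (1), the outside of a node holds at most $2B$ nats about it. Ignoring this information should then disturb only an $O((B+1)/\sqrt M)$ fraction of its children. The next proposition confirms this and shows that the errors add across levels.

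**Proposition 4.3.** For every hierarchy and every source $p$ with memory at most $B$,

$$W(p,\hat p)\le2\Delta(p)+\frac{16h(B+2)}{\sqrt M}.$$

It remains to fit the cells. A cell reads $M$ symbols from $[R]$ and writes only one, so the number of components it needs must not grow with the input alphabet. We control that number by the *dual total correlation* (Han, 1978),

$$D(P)=H(Y)-\sum_iH(Y_i\mid Y_{-i}),\qquad Y\sim P.$$

The chain rule gives $D(P)=\sum_iI(Y_i;Y_{>i}\mid Y_{<i})$, and hence

$$0\le D(P)\le\sum_{i<M}I(Y_{\le i};Y_{>i}).\tag{3}$$

**Proposition 4.4.** On a rational input $P$, Split runs in expected time polynomial in $T$ and the bit length of $P$. Its output $P^*$ is stable, and

$$\mathbb E\,P^*=P,\qquad\mathbb E\,\mathrm{KL}(P^*\|P)\le2D(P).$$

**Proposition 4.5.** If $Q$ is the average of $R$ independent outputs of Split$(P)$, then

$$\mathbb E\,\mathrm{TV}(P,Q)\le\frac{4D(P)+3}{\log R}.$$

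*Proof of Theorem 4.1.* Fix a node $v$ and condition on all cells at lower levels. The $N$ observed copies of $Y=Y_v$ are independent with law $P_v$. Thus $\mathbb E\,\chi^2(\widehat P_v\|P_v)\le T/N=m^{-2}$, which gives

$$\mathbb E\,\mathrm{TV}(\widehat P_v,P_v)\le\frac1{2m},\qquad H(P_v)-\mathbb E\,H(\widehat P_v)=\mathbb E\,\mathrm{KL}(\widehat P_v\|P_v)\le1.\tag{4}$$

For each $i<M$, the tuples $Y_{\le i}$ and $Y_{>i}$ are computed from opposite sides of a cut of $X$, with independent randomness. By data processing, $I(Y_{\le i};Y_{>i})\le B$.

Under $\widehat P_v$, this mutual information has expectation at most $B+1$. Indeed, the two marginal entropies do not increase in expectation, by concavity, and the joint entropy decreases by at most one, by (4). So (3) gives $\mathbb E\,D(\widehat P_v)\le M(B+1)$.

Since $\log R\ge m^3$, Proposition 4.5 yields

$$\mathbb E\,\mathrm{TV}(P_v,Q_v)\le\frac1{2m}+\frac{4m^2(B+2)}{m^3}\le\frac{\varepsilon}{4L}.$$

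The weights in $\Delta(p)$ sum to $h\le L$, so $\mathbb E\,\Delta(p)\le\varepsilon/4$. Proposition 4.3 now gives

$$\mathbb E\,W(p,\hat p)\le\frac\varepsilon2+\frac{16L(B+2)}m\le\varepsilon .$$

The algorithm draws $hN$ strings and builds $O(n)$ cells. The quantities $L,R,N$ are polynomial in $T$, so Proposition 4.4 bounds the expected time by $nT^{O(1)}$. Finally, $\log T=O(m^5+m^2\log q)$. ∎

Split never enlarges a support, so $\hat p$ is supported on $[q]^n$. Taking $B=\log K$, running at accuracy $\varepsilon/10$ and applying Markov's inequality gives the result announced in the abstract.

**Corollary 4.6.** Every $K$-state HMM on $[q]^n$ can be learned from independent samples to Wasserstein distance $\varepsilon$, with probability at least $0.9$, in expected time

$$n\exp\!\big(O(\beta^5+\beta^2\log q)\big),\qquad\beta=\frac{\log K\,\log n}{\varepsilon}.$$

## 5 Hierarchies in Action

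Theorem 4.1 does not mention hidden states, and Proposition 4.3 holds for all bounded-memory sources at once. These two facts give 1) learners for further model classes and 2) a two-sample test.

### 5.1 Low-Rank Models and Structured Circuits

A distribution has *rank at most $K$* if, for every $t$, the matrix of probabilities $p(x_{\le t},x_{>t})$ has rank at most $K$. This includes distributions computed by weighted automata with $K$ states and weights of either sign.

A *vtree* is a binary tree whose leaves are the variables. A *circuit of width $K$* over a vtree has at most $K$ functions at each node. Those at a leaf depend on its variable. Those at an inner node are linear combinations of products of one function from each child. The circuit computes one of the functions at the root. Smooth structured-decomposable probabilistic circuits and tree tensor networks have this form.

**Corollary 5.1.** Theorem 4.1 applies with $B=\log K$ to distributions of rank at most $K$. It applies with $B=\log K\log_2n$ to distributions computed by width-$K$ circuits over a known vtree. Both classes are therefore learnable in quasi-polynomial time for every fixed $\varepsilon$.

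*Proof.* Fix a cut. Let $A_{ab}=p(a,b)/\sqrt{p(a)p(b)}$, indexed by prefixes and suffixes of positive probability. By Cauchy–Schwarz, $A$ has operator norm at most one. Jensen's inequality gives

$$I(X_{\le t};X_{>t})\le\log\sum_{a,b}A_{ab}^2\le\log\operatorname{rank}A.$$

For a circuit, order the variables by a depth-first traversal that visits the larger child first. A proper prefix is the union of the earlier siblings along the path to the next leaf. Each such sibling marks a step at which the subtree size at least halves, so there are at most $\log_2n$ of them. With the suffix fixed, $p$ is a linear combination of products of one function from each sibling. The rank is thus at most $K^{\log_2n}$. Reordering the variables does not change $W$. ∎

### 5.2 Two-Sample Testing with a Learned Kernel

A hierarchy defines a feature map and a kernel,

$$\Phi(x)=\Big(\sqrt{|v|/n}\;\Pr[Y_v=y\mid X=x]\Big)_{v,y},\qquad\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$

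The corresponding maximum mean discrepancy is $\mathrm{MMD}_\kappa(p,p')=\|\mathbb E_p\Phi-\mathbb E_{p'}\Phi\|_2$.

**Proposition 5.2.** Run Algorithm 1 on a source $p$ with memory at most $B$. With probability at least $0.9$, every $p'$ with memory at most $B$ satisfies

$$W(p,p')\le11\varepsilon+\sqrt{LT}\;\mathrm{MMD}_\kappa(p,p').$$

Consequently, samples from two such sources distinguish $p=p'$ from $W(p,p')>12\varepsilon$ with probability at least $2/3$, within the time bound of Theorem 4.1.

*Proof.* With probability at least $0.9$ we have $\Delta(p)\le2.5\varepsilon$. Let $P'_v$ be the law of $Y_v$ under $p'$. Applying Proposition 4.3 to both sources gives

$$W(p,p')\le\varepsilon+2\Delta(p)+2\Delta(p')\le\varepsilon+4\Delta(p)+\sum_v\frac{|v|}n\|P_v-P'_v\|_1 .$$

By Cauchy–Schwarz, the last sum is at most $\sqrt{LT}\,\mathrm{MMD}_\kappa(p,p')$.

For the test, put $\theta=\varepsilon/\sqrt{LT}$ and encode $\lceil160L/\theta^2\rceil$ fresh strings from each source. The empirical laws of the $Y_v$ estimate each feature mean with mean squared error at most $\theta^2/160$. Each estimate is therefore within $\theta/4$ with probability at least $0.9$. Declare the sources different when the estimates are more than $\theta/2$ apart. The answer is correct with probability at least $0.7$. ∎

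**Remark.** The products $\Pr[Z_v=z\mid x]\Pr[Z_v=z'\mid x']$ obey a sum-product recursion, so $\kappa$ is a circuit of size $nT^{O(1)}$ over the tree of the hierarchy. Li et al. (2021) compute the expectation of a kernel circuit under two probabilistic circuits that split the variables in the same way, in time proportional to the product of the three sizes. When $p$ and $p'$ are given as such circuits, the discrepancy above can thus be evaluated exactly.

## 6 Related Work

Spectral methods learn HMMs under rank and conditioning assumptions (Mossel and Roch, 2006; Hsu et al., 2012), and Golowich et al. (2022) obtain quasi-polynomial time under observability. Kumar et al. (2026) learn chains with finite Markov length from local statistical queries. With conditional queries, polynomial time is possible in total variation (Kakade et al., 2023; Liu and Moitra, 2025). Our guarantee is in a weaker distance, but it covers every HMM and uses only independent samples. For circuits, Ciotinga and Choi (2024) show that fitting parameters to minimize Wasserstein distance is NP-hard and propose an iterative method.

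The closest learning result is that of Sharan et al. (2018), who also assume only bounded information between past and future. They prove that prediction over large alphabets is hard under a conjecture on random constraint satisfaction. Theorem 2.3 adapts their use of codes with large dual distance and adds an inner code, so that the difficulty survives on binary strings. Estimation in $\bar d$ was studied by Ornstein and Weiss (1990), and with rates under regularity assumptions by Csiszár and Talata (2010).

The closest technical result is due to Austin (2018). He decomposes a measure on a product space into concentrated pieces by decreasing dual total correlation through soft splits and then sampling. Propositions 4.4 and 4.5 follow that scheme. His splits come from violated transport inequalities, which we do not know how to find efficiently. Using a Poincaré inequality turns this search into linear algebra.

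Random linear reweightings also underlie the localization schemes of Chen and Eldan (2022). Proposition 4.2 is a version of the classical passage from a spectral gap to concentration (Gromov and Milman, 1983). Proposition 4.3 uses the sequential coupling of Marton (1986), and Proposition 4.5 is a soft-covering argument in the style of Wyner (1975).

Koch-Janusz and Ringel (2018) use mutual information to guide coarse-graining, and Mossel (2016) studies layerwise inference in hierarchical models. Theorem A.1 uses secret sharing on a tree, an idea of Mossel (2001). Koehler and Mossel (2022) prove related lower bounds for low-degree reconstruction.

## 7 Conclusion

Arbitrary HMMs can be learned from samples in Hamming–Wasserstein distance in quasi-polynomial time, and no statistical query algorithm achieves polynomial time. The optimal exponent remains open, as do proper learning and learning circuits over an unknown vtree.

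## References

- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- A. Ciotinga and Y. Choi. Optimal transport for probabilistic circuits. arXiv:2410.13061, 2024.
- I. Csiszár and Zs. Talata. On rate of convergence of statistical estimation of stationary ergodic processes. *IEEE Trans. Inf. Theory*, 2010.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.
- M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.
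- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- M. Koch-Janusz and Z. Ringel. Mutual information, neural networks and the renormalization group. *Nature Physics*, 2018.
- F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
- T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko and T. H. Hsieh. Unlearnable phases of matter. arXiv:2602.11262, 2026.
- W. Li, Z. Zeng, A. Vergari and G. Van den Broeck. Tractable computation of expected kernels. *UAI*, 2021.
- A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
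- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.*, 2001.
- E. Mossel. Deep learning and hierarchical generative models. arXiv preprint, 2016.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
- D. Ornstein and B. Weiss. How sampling reveals a process. *Ann. Probab.*, 1990.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## Appendix A Proofs

We start with the second obstruction mentioned in Section 4.

**Theorem A.1.** For every $\ell\ge1$ there are binary HMMs $p_0,p_1$, of length $n=\exp(O(\ell\log2\ell))$ and with at most $n$ states, that have the same marginal on every set of fewer than $2^\ell$ coordinates and satisfy $W(p_0,p_1)\ge1/4$.

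*Proof.* Choose a prime $r$ with $2\ell<r\le4\ell$, and take a complete $(r-1)$-ary tree of height $\ell$. To sample from $p_b$, label the root with $b\in\mathbb F_r$. A node labeled $s$ draws a fresh uniform slope $a\in\mathbb F_r$ and labels its $i$-th child $s+ai$, for $1\le i\le r-1$. Output the leaf labels in order, each in a Hadamard code whose length lies in $[r,2r)$.

The slopes along the current root-to-leaf path serve as the hidden state. There are $r^\ell\le\sqrt e\,(r-1)^\ell\le n$ states.

We claim that, in a subtree of height $j$, the law of any set of fewer than $2^j$ leaves does not depend on the root label. This is trivial for $j=0$. For $j>0$, at most one child's subtree contains $2^{j-1}$ or more of the chosen leaves. Given the children's labels, their subtrees are independent, and by induction all the others contribute fixed laws. The label of the exceptional child is uniform whatever the root label is. This proves the claim, and with it the equality of marginals.

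Now compare any outcome of $p_0$ with any outcome of $p_1$. If their labels at a node differ, they agree at no more than one child, because distinct lines meet at most once. So at least a fraction $(1-\frac1{r-1})^\ell\ge\frac12$ of the leaves differ. Distinct Hadamard codewords differ in half of their bits. ∎

### Proof of Proposition 4.2

By Kantorovich duality, it suffices to bound $\mathbb E_\nu f-\mathbb E_Pf$ for every $f$ that is 1-Lipschitz with respect to $d$. Shift $f$ so that zero is a median under $P$. Then $|f|\le M$. Put $\lambda=1/(4\sqrt M)$ and $g=e^{\lambda f/2}$.

Let $Y\sim P$, and obtain $Y^{(i)}$ by resampling coordinate $i$ given $Y_{-i}$. The pair $(Y,Y^{(i)})$ is exchangeable, and $g(Y^{(i)})\ge e^{-\lambda/2}g(Y)$. Hence

$$\mathbb E\operatorname{Var}(g\mid Y_{-i})=\mathbb E\big(g(Y)-g(Y^{(i)})\big)_+^2\le\frac{\lambda^2}4\mathbb E_Pg^2 .$$

Thus $\mathcal E_P(g)\le\mathbb E_Pg^2/64$. Also $\sum_yg(y)^2\le Te^{\sqrt M/4}\le T^2$, since $T\ge2^M$. Stability gives

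$$\operatorname{Var}_P(g)\le\tfrac3{32}\mathbb E_Pg^2+\tfrac14 .$$

Let $Y'$ be an independent copy of $Y$. Since $g(Y')\le1$ with probability at least $1/2$,

$$\operatorname{Var}_P(g)=\mathbb E\big(g(Y)-g(Y')\big)_+^2\ge\tfrac12\mathbb E_P(g-1)_+^2 .$$

Combining these bounds with $g^2\le2+2(g-1)_+^2$ yields

$$\mathbb E_Pg^2\le2+4\operatorname{Var}_P(g)\le3+\tfrac38\mathbb E_Pg^2 .$$

So $\mathbb E_Pe^{\lambda f}\le24/5<e^2$. The same argument applies to $-f$, and Jensen's inequality then gives $-\lambda\mathbb E_Pf\le2$. The variational formula for relative entropy gives $\lambda\mathbb E_\nu f\le\mathrm{KL}(\nu\|P)+2$. Add the last two inequalities and divide by $\lambda$. ∎

### Proof of Proposition 4.3

We use one observation repeatedly. If two arrays of symbols at the same level are decoded with shared randomness wherever they agree, the resulting strings differ only inside the nodes where the arrays differ.

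Let $\mu_j$ be the law obtained by encoding $X\sim p$ up to level $j$ and then decoding. Thus $\mu_0=p$. Fix $j\ge1$, let $v$ range over level $j$, and put

$$\delta_j=\sum_v\frac{|v|}n\mathrm{TV}(P_v,Q_v),\qquad\text{so that}\quad\sum_{j=1}^h\delta_j=\Delta(p).$$

*Correcting the local laws.* Using independent randomness at each node, pass $Y_v$ through a maximal coupling. This gives $Y'_v\sim Q_v$ with $\Pr[Y'_v\ne Y_v]=\mathrm{TV}(P_v,Q_v)$. Set $U_v=Z_v$ if $Y'_v=Y_v$, and otherwise let $U_v$ be a fresh encoding of $Y'_v$.

In both cases $U_v$ is distributed as an encoding of $Y'_v$. So $U_v$ is uniform on $[R]$, and the law of $Y'_v$ given $U_v=u$ is exactly $Q_{v,u}$.

Let $\alpha_j$ be the law obtained by decoding the array $Y'$ from level $j-1$. Let $\alpha'_j$ be the law obtained by decoding $U$ from level $j$. By the observation,

$$W(\mu_{j-1},\alpha_j)\le\delta_j,\qquad W(\alpha'_j,\mu_j)\le\delta_j.\tag{5}$$

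At the root, $Y'_v\sim Q_v$ means that $\alpha_h=\hat p$. It remains to compare $\alpha_j$ and $\alpha'_j$ for $j<h$.

*Removing the dependence between nodes.* Order the nodes from left to right, and let $\nu_v$ be the conditional law of $Y'_v$ given $U$ and $Y'_{<v}$. Each pair $(Y'_v,U_v)$ is computed from the substring $X_v$ with its own independent randomness. Data processing and (1) give

$$\mathbb E\,\mathrm{KL}(\nu_v\|Q_{v,U_v})=I(Y'_v;\,U_{-v},Y'_{<v}\mid U_v)\le I(X_v;X_{v^c})\le2B .$$

Draw $U$. Then, from left to right, draw $(Y'_v,\widetilde Y_v)$ from an optimal coupling of $\nu_v$ and $Q_{v,U_v}$. The array $Y'$ has its correct joint law. The conditional law of $\widetilde Y_v$ given $U$ and all earlier draws is always $Q_{v,U_v}$. Hence, given $U$, the $\widetilde Y_v$ are independent outputs of the decoders, and decoding $\widetilde Y$ produces $\alpha'_j$.

By Proposition 4.2,

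$$\mathbb E\,d(Y'_v,\widetilde Y_v)\le4\sqrt M(2B+4).$$

Each child covers at most $M^{j-1}$ positions. Since $M^j<n$, level $j$ has at most $2n/M^j$ nodes. The observation now gives

$$W(\alpha_j,\alpha'_j)\le\frac1n\cdot\frac{2n}{M^j}\cdot M^{j-1}\cdot8\sqrt M(B+2)=\frac{16(B+2)}{\sqrt M}.\tag{6}$$

Sum (5) and (6) along the chain $p=\mu_0,\alpha_1,\alpha'_1,\mu_1,\dots,\mu_{h-1},\alpha_h=\hat p$. ∎

### Proof of Proposition 4.4

*One step.* Consider an iteration with current distribution $P$. Before rounding, $\|g\|_\infty=1$ and $g$ violates (2), so $\operatorname{Var}_P(g)>6\mathcal E_P(g)+\tau$.

Rounding keeps $|g|\le1$ and moves each entry by at most $\rho=\tau/(56M)$. It therefore changes any variance or conditional variance by at most $4\rho$. Since $4\rho(1+6M)\le\tau/2$, the rounded function satisfies

$$\operatorname{Var}_P(g)\ge6\,\mathcal E_P(g)+\tau/2.\tag{7}$$

Let $Y\sim P$, and draw $\sigma$ with $\Pr[\sigma=1\mid Y]=\frac12+\frac14g(Y)\in[\frac14,\frac34]$. The updated distribution $P^+$ is the law of $Y$ given $\sigma$, so $\mathbb E\,P^+=P$. Write $J=I(Y;\sigma)$. Pinsker's inequality and (7) give

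$$J\ge\tfrac18\operatorname{Var}_P(g)\ge\tau/16.\tag{8}$$

For $b\in[\frac14,\frac34]$ we have

$$\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le\tfrac{16}3(a-b)^2.$$

Applying this conditionally on $Y_{-i}$, and then using (7) and (8), gives

$$\sum_iI(Y_i;\sigma\mid Y_{-i})\le\tfrac13\mathcal E_P(g)\le\tfrac1{18}\operatorname{Var}_P(g)\le\tfrac12J .$$

It follows that $\mathbb E\,H(P^+)=H(P)-J$ and

$$\mathbb E\,D(P^+)=D(P)-J+\sum_iI(Y_i;\sigma\mid Y_{-i})\le D(P)-\tfrac12J.\tag{9}$$

*The whole run.* Now let $P$ denote the input. Let $J_t$ be the information in iteration $t$, with $J_t=0$ after termination. Since $D\ge0$, summing (9) gives $\mathbb E\sum_tJ_t\le2D(P)$. By (8), the expected number of iterations is at most $32D(P)/\tau$, so the run terminates almost surely.

The successive distributions form a bounded martingale, so $\mathbb E\,P^*=P$. Using this identity and bounded convergence,

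$$\mathbb E\,\mathrm{KL}(P^*\|P)=H(P)-\mathbb E\,H(P^*)=\mathbb E\sum_tJ_t\le2D(P).$$

*Running time.* Every distribution on $\Omega$ has $D\le\log T$. From any state, the expected number of remaining iterations is thus at most $t_0=\lceil32\log T/\tau\rceil$. By Markov's inequality, a run exceeds $2it_0$ iterations with probability at most $2^{-i}$.

After $t$ iterations, the distribution is proportional to the input times $t$ factors with $O(\log T)$ bits each. Symmetric Gaussian elimination tests (2) and returns a violating vector, if there is one, in polynomial time. The cost of iteration $t$ is therefore polynomial in $t$, $T$ and the input length. The geometric tail makes the expected total cost polynomial. ∎

### Proof of Proposition 4.5

Let $P^*$ be an output of Split$(P)$, and put $r(y)=P^*(y)/P(y)$ on the support of $P$. Write $P^*=P^{\mathrm{lo}}+P^{\mathrm{hi}}$, where $P^{\mathrm{hi}}$ is the restriction of $P^*$ to $\{r>\sqrt R\}$.

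Draw $P^*$ and then $Y\sim P^*$. Proposition 4.4 gives $\mathbb E\log r(Y)\le2D(P)$. Since $r\log(1/r)\le1/e$, the negative part of $\log r(Y)$ has expectation at most $1/e$. Markov's inequality gives

$$\eta:=\mathbb E\,P^{\mathrm{hi}}(\Omega)=\Pr\big[\log r(Y)>\tfrac12\log R\big]\le\frac{4D(P)+2}{\log R}.$$

The average of $R$ independent high parts is within $2\eta$ of its mean in expected $\ell_1$ norm.

For the low parts, $\mathbb E\,P^{\mathrm{lo}}(y)^2\le\sqrt R\,P(y)\,\mathbb E\,P^*(y)=\sqrt R\,P(y)^2$. Their average therefore has standard deviation at most $R^{-1/4}P(y)$ at each $y$.

The two means add up to $P$. Summing over $y$ gives

$$\mathbb E\,\mathrm{TV}(P,Q)\le\eta+\tfrac12R^{-1/4}\le\frac{4D(P)+3}{\log R},$$

where the last step uses $R^{1/4}\ge\frac e4\log R$. ∎
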